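# A Short Proof for Regression-Based Proximal Causal Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Proximal causal inference uses a treatment proxy and an outcome proxy to correct for unmeasured confounding. Liu, Park, Li and Tchetgen Tchetgen showed that, under structural models with identity, log or logit links, the correction reduces to two regressions. Their proof for the logit link integrates out the confounder one stratum at a time, and is rerun for each variant of the model. We replace it with one conditional expectation identity, a form of Holland's Dutch identity. The argument (i) gives both logistic regressions at once, (ii) covers all fifteen of their results, including those with interactions, polytomous responses, vector confounders and mixed links, and (iii) needs neither densities nor an assumption on moment-generating functions. We also make small corrections to two of the original statements.

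## 1 Introduction

Observational studies seldom measure every common cause of treatment and outcome, but they often measure variables that reflect the hidden causes. Such negative controls, or proxies, have long been used to detect confounding.$^{1}$ Miao et al. (2018) showed that a suitable pair of proxies can also identify the causal effect, in general through an integral equation.$^{2}$ Tchetgen Tchetgen et al. (2024) showed that under linear models two least-squares fits are enough.$^{3}$

Liu et al. (2024) extended the two-stage approach to generalized linear models.$^{4}$ Their main theorem appears as Results 1–4, with variants in their Results 5–15. It says that the linear predictor from a regression of the outcome proxy can replace the hidden confounder in the outcome model without changing the treatment coefficient. Li et al. (2024) carried the approach to additive hazards models, and Xu et al. (2026) to the comparison of trials on additive and multiplicative scales.$^{5,6}$

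The difficult case is the logit link, for which the only proof we know is that of Liu et al. They factor joint densities through odds ratio functions and integrate out the confounder in two baseline strata. They then use Bayes' rule to move its distribution to the other strata, integrate twice more, and merge the four answers. The calculation is adapted in turn to interactions, polytomous responses and mixed links.

In this paper, we treat the outcome and its proxy as one categorical variable and integrate once. The observed odds of any cell against the reference cell equal the structural odds averaged over subjects in the reference cell. The structural odds are exponential in the confounder, so this average is as easy as the one for the log link. The averaging identity is not new: Holland (1990) gave it for item response models, Ip (2002) extended it to dependent items, and Satten and Kupper (1993) used it for imperfectly observed exposures.$^{7,8,9}$ Our contribution is to show that it yields the whole theorem of Liu et al. We prove the version needed, so no outside result is used. Section 2 states the four main results. The Appendix proves them together with the remaining variants.

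## 2 Methodology

### 2.1 Notation and Causal Structure

Let $Y$ be the outcome, $A$ the treatment, $Z$ the treatment proxy, $W$ the outcome proxy and $U$ the unmeasured confounder. All models below are those of Liu et al., with measured covariates suppressed. They exclude $Z$ from the equation for $Y$ and exclude $(A,Z)$ from the equation for $W$. The target is the coefficient $\beta_a$ of $A$, which Liu et al. interpret as a conditional causal effect. The proofs use only the displayed assumptions.

Let $D$ collect the responses that have a logit link. Thus $D$ is $(Y,W)$, $Y$ or $W$, and $D\equiv0$ if there is no such response. We write $D=0$ for the reference cell. A logit equation makes one probability a positive multiple of another, so in every model below each value of $D$ has positive probability given $(A,Z,U)$. Define, for all subjects,

$$m=m(A,Z)=E[U\mid A,Z,D=0],\qquad \epsilon=U-m,\qquad \kappa(\theta)=\log E[e^{\theta'\epsilon}\mid D=0].$$

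The location-shift assumption of Liu et al. is

$$\epsilon\perp\!\!\!\perp(A,Z)\mid D=0. \tag{1}$$

The distribution of $\epsilon$ is otherwise arbitrary, and every value of $\kappa$ that we use will be shown to be finite. Equations between random variables hold almost surely. The mean $m$ is understood to exist, as is the mean given $(A,Z)$ of any response with an identity or log link.

### 2.2 Continuous $(Y,W)$

We begin with the linear case of Tchetgen Tchetgen et al., which sets the pattern.$^{3}$ Suppose that

$$E[Y\mid A,Z,U]=\beta_0+\beta_aA+\beta_uU,\qquad E[W\mid A,Z,U]=\alpha_0+\alpha_uU. \tag{2}$$

Taking expectations given $(A,Z)$ replaces $U$ by $m$ in both equations. Solving the second for $m$ and substituting in the first proves the following.

**Result 1.** *Assume (2) and $\alpha_u\ne0$, and let $S=E[W\mid A,Z]$. Then*

$$E[Y\mid A,Z]=\beta_0^*+\beta_aA+\beta_u^*S,\qquad \beta_u^*=\beta_u/\alpha_u,\quad \beta_0^*=\beta_0-\beta_u^*\alpha_0 .$$

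Every later result has the same two steps: replace $U$ by $m$, then eliminate $m$.

### 2.3 Count $(Y,W)$

For counts, suppose that

$$\log E[Y\mid A,Z,U]=\beta_0+\beta_aA+\beta_uU,\qquad \log E[W\mid A,Z,U]=\alpha_0+\alpha_uU. \tag{3}$$

Here and in the binary case, put $\tilde\beta_0=\beta_0+\kappa(\beta_u)$ and $\tilde\alpha_0=\alpha_0+\kappa(\alpha_u)$.

**Result 2.** *Assume (3), (1) with $D\equiv0$, and $\alpha_u\ne0$. Let $S=\log E[W\mid A,Z]$. Then*

$$\log E[Y\mid A,Z]=\beta_0^*+\beta_aA+\beta_u^*S,\qquad \beta_u^*=\beta_u/\alpha_u,\quad \beta_0^*=\tilde\beta_0-\beta_u^*\tilde\alpha_0 .$$

The proof is in Section A.3.

### 2.4 Binary $(Y,W)$

For binary responses, suppose that

$$\operatorname{logit}\Pr(Y=1\mid A,Z,W,U)=\beta_0+\beta_aA+\beta_uU+\beta_wW, \tag{4}$$

$$\operatorname{logit}\Pr(W=1\mid A,Z,Y,U)=\alpha_0+\alpha_uU+\alpha_yY. \tag{5}$$

Both $\beta_w$ and $\alpha_y$ are the log odds ratio between $Y$ and $W$ given $(A,Z,U)$, so they are equal. Put

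$$c=\kappa(\alpha_u+\beta_u)-\kappa(\alpha_u)-\kappa(\beta_u),\qquad \tilde\beta_w=\tilde\alpha_y=\beta_w+c .$$

**Result 3.** *Assume (4), (5), (1) with $D=(Y,W)$, and $\alpha_u\ne0$. Let $S=\operatorname{logit}\Pr(W=1\mid A,Z,Y=1)$. Then*

$$\operatorname{logit}\Pr(Y=1\mid A,Z,W)=\beta_0^*+\beta_aA+\beta_u^*S+\tilde\beta_wW, \tag{6}$$

*where $\beta_u^*=\beta_u/\alpha_u$ and $\beta_0^*=\tilde\beta_0-\beta_u^*(\tilde\alpha_0+\tilde\alpha_y)$.*

Result 3 is proved in Section A.2.1. It justifies the procedure of Liu et al.:

1. Fit a logistic regression of $W$ on $(A,Z,Y)$.
2. Let $\hat S$ be its linear predictor evaluated at $Y=1$.
3. Fit a logistic regression of $Y$ on $(A,\hat S,W)$ and report the coefficient of $A$.

Section A.2.2 adds interactions with $U$.

### 2.5 Polytomous $(Y,W)$

Now let $Y\in\{0,\dots,T\}$, $W\in\{0,\dots,K\}$ and $U\in\mathbb R^V$, and let logit denote log odds against level $0$. For $t,k\ge1$, suppose that

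$$\operatorname{logit}\Pr(Y=t\mid A,Z,W,U)=\beta_{0t}+\beta_{at}A+\beta_{ut}'U+\sum_{k=1}^K\beta_{wtk}I(W=k), \tag{7}$$

$$\operatorname{logit}\Pr(W=k\mid A,Z,Y,U)=\alpha_{0k}+\alpha_{uk}'U+\sum_{t=1}^T\alpha_{ykt}I(Y=t). \tag{8}$$

Put $\tilde\beta_{wtk}=\beta_{wtk}+\kappa(\alpha_{uk}+\beta_{ut})-\kappa(\alpha_{uk})-\kappa(\beta_{ut})$.

**Result 4.** *Assume (7), (8), (1) with $D=(Y,W)$, and that $\alpha_{u1},\dots,\alpha_{uK}$ span $\mathbb R^V$. Let $S_k=\operatorname{logit}\Pr(W=k\mid A,Z,Y=0)$. Then there are constants $\beta_{0t}^*$ and $\beta_{utk}^*$ such that*

$$\operatorname{logit}\Pr(Y=t\mid A,Z,W)=\beta_{0t}^*+\beta_{at}A+\sum_{k=1}^K\beta_{utk}^*S_k+\sum_{k=1}^K\tilde\beta_{wtk}I(W=k). \tag{9}$$

*If $V=1$ and $\sum_k\alpha_{uk}\ne0$, then $\beta_{utk}^*$ can be chosen not to depend on $k$, so the single regressor $\sum_kS_k$ suffices.*

The first assertion is the general version in the appendix of Liu et al., under their rank condition. The second is the version in their main text, which omits the condition $\sum_k\alpha_{uk}\ne0$. Section A.2.3 proves both and shows that this condition cannot be dropped.

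## 3 Discussion

We have derived the two-stage regression identities from one fact: under (1), integrating out $U$ replaces it by $m$ and adds a constant for each value of $D$. The slopes, including $\beta_a$, are unchanged. Noncollapsibility of the logit link causes no difficulty because the quantity averaged is an odds, and it is averaged in the reference cell, where (1) applies.

The proofs of Liu et al. assume that $\epsilon$ has a moment-generating function that is finite everywhere. That assumption is not needed, because the required values are ratios of observed probabilities, or observed means, up to finite positive factors. In particular, the logistic errors in their simulation study are covered.

The results concern population regressions. They identify the treatment coefficient whenever $A$ is not almost surely an affine function of $S$, as one sees by restricting to $W=0$ in the equations that contain $W$. Liu et al. obtain large-sample inference from these identities by standard M-estimation, and that step is unchanged.

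## References

1. M. Lipsitch, E. Tchetgen Tchetgen, and T. Cohen, "Negative controls: a tool for detecting confounding and bias in observational studies," *Epidemiology*, vol. 21, pp. 383–388, 2010.
2. W. Miao, Z. Geng, and E. J. Tchetgen Tchetgen, "Identifying causal effects with proxy variables of an unmeasured confounder," *Biometrika*, vol. 105, pp. 987–993, 2018.
3. E. J. Tchetgen Tchetgen, A. Ying, Y. Cui, X. Shi, and W. Miao, "An introduction to proximal causal inference," *Statistical Science*, vol. 39, pp. 375–390, 2024.
4. J. Liu, C. Park, K. Li, and E. J. Tchetgen Tchetgen, "Regression-based proximal causal inference," arXiv:2402.00335, 2024.
5. K. Q. Li, G. C. Linderman, X. Shi, and E. J. Tchetgen Tchetgen, "Regression-based proximal causal inference for right-censored time-to-event data," arXiv:2409.08924, 2024.
6. D. Xu, E. J. Tchetgen Tchetgen, E. F. Schisterman, S. C. Blackwell, and E. C. Caniglia, "Regression-based proximal reconciliation of conflicting trials with unmeasured effect modifiers," arXiv:2608.04202, 2026.
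7. P. W. Holland, "The Dutch identity: a new tool for the study of item response models," *Psychometrika*, vol. 55, pp. 5–18, 1990.
8. E. H. Ip, "Locally dependent latent trait model and the Dutch identity revisited," *Psychometrika*, vol. 67, pp. 367–386, 2002.
9. G. A. Satten and L. L. Kupper, "Inferences about exposure-disease associations using probability-of-exposure information," *Journal of the American Statistical Association*, vol. 88, pp. 200–208, 1993.

## A Appendix

### Appendix Outline

Section A.1 integrates out $U$. Section A.2 treats two logit links, and Section A.3 treats all other combinations. Our Results 1–5 carry the same numbers as in Liu et al., and our Results 6–8 contain their Results 6–15. They assume throughout that the slope of $S$ in $m$ is nonzero, and we state this condition in each result.

### A.1 A Lemma for All Link Combinations

**Lemma 1.** *Let $D$ take finitely many values. Assume (1), and suppose that for each value $d$*

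$$\log\frac{\Pr(D=d\mid A,Z,U)}{\Pr(D=0\mid A,Z,U)}=b_d(A)+\theta_d'U. \tag{10}$$

*(a) Each $\kappa(\theta_d)$ is finite, and*

$$\log\frac{\Pr(D=d\mid A,Z)}{\Pr(D=0\mid A,Z)}=b_d(A)+\theta_d'm+\kappa(\theta_d).$$

*(b) The independence in (1) holds in every cell, that is, $\epsilon\perp\!\!\!\perp(A,Z)\mid D$.*

**Proof.** For any measurable $\varphi\ge0$,

$$\begin{aligned}
E[\varphi(\epsilon)I(D=d)\mid A,Z]
&=E\big[\varphi(\epsilon)\,e^{b_d(A)+\theta_d'U}I(D=0)\mid A,Z\big]\\
&=\Pr(D=0\mid A,Z)\;e^{b_d(A)+\theta_d'm}\;E\big[\varphi(\epsilon)e^{\theta_d'\epsilon}\mid D=0\big].
\end{aligned} \tag{11}$$

The first equality follows by conditioning on $(A,Z,U)$ and using (10). The second follows from $U=m+\epsilon$ and (1).

Take $\varphi=1$. The left side is then a positive probability, so $\kappa(\theta_d)$ is finite, and taking logarithms gives (a). Dividing (11) by its case $\varphi=1$ gives

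$$E[\varphi(\epsilon)\mid A,Z,D=d]=E\big[\varphi(\epsilon)e^{\theta_d'\epsilon-\kappa(\theta_d)}\mid D=0\big]. \tag{12}$$

The right side does not involve $(A,Z)$, which proves (b). ∎

Part (a) is the Dutch identity$^{7,8,9}$ combined with (1). Equation (12) is the exponential tilt that Liu et al. obtain for particular strata from Bayes' rule. Section A.2 uses only part (a).

### A.2 Two Logit Links

#### A.2.1 Two Logit Links with No Interaction Term

**Proof of Result 3.** Pass from the cell $(0,0)$ to $(0,w)$ using (5), and then to $(y,w)$ using (4). Adding the two log odds gives

$$\log\frac{\Pr(Y=y,W=w\mid A,Z,U)}{\Pr(Y=0,W=0\mid A,Z,U)}=y(\beta_0+\beta_aA+\beta_uU)+w(\alpha_0+\alpha_uU)+\beta_w\,yw. \tag{13}$$

Lemma 1(a) replaces $U$ by $m$ and adds $\kappa(y\beta_u+w\alpha_u)$. For $y,w\in\{0,1\}$ this constant equals $y\kappa(\beta_u)+w\kappa(\alpha_u)+c\,yw$. Hence

$$\log\frac{\Pr(Y=y,W=w\mid A,Z)}{\Pr(Y=0,W=0\mid A,Z)}=y(\tilde\beta_0+\beta_aA+\beta_um)+w(\tilde\alpha_0+\alpha_um)+\tilde\beta_w\,yw. \tag{14}$$

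The differences of (14) in $y$ and in $w$ are the two observed regressions:

$$\begin{aligned}
\operatorname{logit}\Pr(Y=1\mid A,Z,W)&=\tilde\beta_0+\beta_aA+\beta_um+\tilde\beta_wW,\\
\operatorname{logit}\Pr(W=1\mid A,Z,Y)&=\tilde\alpha_0+\alpha_um+\tilde\alpha_yY.
\end{aligned}$$

At $Y=1$, the second gives $m=(S-\tilde\alpha_0-\tilde\alpha_y)/\alpha_u$. Substituting in the first gives (6). ∎

#### A.2.2 Two Logit Links with Interaction Terms

Add $\beta_{uw}UW$ to (4) and $\alpha_{uy}UY$ to (5), where $\beta_w=\alpha_y$ and $\beta_{uw}=\alpha_{uy}$ as in Liu et al. Define $S$ and the tilded coefficients as in Section 2.4, now with $c=\kappa(\alpha_u+\beta_u+\beta_{uw})-\kappa(\alpha_u)-\kappa(\beta_u)$. Put $s_0=\tilde\alpha_0+\tilde\alpha_y$ and $s_1=\alpha_u+\alpha_{uy}$.

**Result 5.** *Assume this model, (1) with $D=(Y,W)$, and $s_1\ne0$. Then*

$$\operatorname{logit}\Pr(Y=1\mid A,Z,W)=\beta_0^*+\beta_aA+\beta_u^*S+\beta_w^*W+\beta_{uw}^*SW,$$

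*where $\beta_u^*=\beta_u/s_1$, $\beta_{uw}^*=\beta_{uw}/s_1$, $\beta_0^*=\tilde\beta_0-\beta_u^*s_0$ and $\beta_w^*=\tilde\beta_w-\beta_{uw}^*s_0$.*

**Proof.** Equation (13) gains the term $\beta_{uw}U\,yw$. By Lemma 1(a), equation (14) holds with the new $c$ and the extra term $\beta_{uw}m\,yw$. Its differences give $S=s_0+s_1m$ and

$$\operatorname{logit}\Pr(Y=1\mid A,Z,W)=\tilde\beta_0+\beta_aA+\tilde\beta_wW+(\beta_u+\beta_{uw}W)m .$$

Substitute $m=(S-s_0)/s_1$. ∎

The statement in Liu et al. places $-\beta_{uw}^*s_0$ in the intercept, whereas it belongs to the coefficient of $W$. Their estimation procedure is unaffected.

#### A.2.3 Extension to Polytomous Responses

**Proof of Result 4.** Set every coefficient with an index $t=0$ or $k=0$ to zero. As in (13), the log odds of the cell $(t,k)$ against $(0,0)$ given $(A,Z,U)$ are

$$(\beta_{0t}+\beta_{at}A+\beta_{ut}'U)+(\alpha_{0k}+\alpha_{uk}'U)+\beta_{wtk}.$$

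Lemma 1(a) replaces $U$ by $m$ and adds $\kappa(\alpha_{uk}+\beta_{ut})$. The resulting value at $(0,k)$ is $S_k$, and the difference between the values at $(t,k)$ and $(0,k)$ is the logit for $Y$:

$$\begin{aligned}
S_k&=\alpha_{0k}+\kappa(\alpha_{uk})+\alpha_{uk}'m,\\
\operatorname{logit}\Pr(Y=t\mid A,Z,W=k)&=\beta_{0t}+\kappa(\beta_{ut})+\beta_{at}A+\beta_{ut}'m+\tilde\beta_{wtk}.
\end{aligned} \tag{15}$$

By the spanning condition we can write $\beta_{ut}=\sum_k\beta_{utk}^*\alpha_{uk}$. Then $\beta_{ut}'m$ differs from $\sum_k\beta_{utk}^*S_k$ by a constant, which gives (9). If $V=1$ and $\sum_j\alpha_{uj}\ne0$, take $\beta_{utk}^*=\beta_{ut}/\sum_j\alpha_{uj}$ for every $k$. ∎

To see that the last condition cannot be dropped, take $T=V=1$, $K=2$, $\beta_{u1}=\alpha_{u1}=1$ and $\alpha_{u2}=-1$, with all other coefficients zero. Let $A$ and $Z$ be independent Bernoulli$(1/2)$ variables, and let

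$$\Pr(Y=y,W=k,U=u\mid A,Z)\propto e^{(y+\alpha_{uk})u},\qquad u\in\{Z-1,Z+1\}.$$

Then (7), (8) and (1) hold, with $m=Z$ and with $\epsilon$ uniform on $\{-1,1\}$ in the reference cell. By (15), $S_1+S_2$ is constant, while $\operatorname{logit}\Pr(Y=1\mid A,Z,W=0)=\kappa(1)+Z$. No function of $(A,W,S_1+S_2)$ equals this logit.

### A.3 Combinations with an Identity or Log Link

In this section $U$ is scalar, and each of $g$, $g_Y$ and $g_W$ is the identity or the logarithm.

**Result 6** (Results 6 and 7 of Liu et al.)**.** *Assume (1) with $D\equiv0$, $\alpha_u\ne0$, and*

$$g_Y(E[Y\mid A,Z,U])=\beta_0+\beta_aA+\beta_uU,\qquad g_W(E[W\mid A,Z,U])=\alpha_0+\alpha_uU.$$

*Let $S=g_W(E[W\mid A,Z])$. Then, for a constant $\beta_0^*$,*

$$g_Y(E[Y\mid A,Z])=\beta_0^*+\beta_aA+\frac{\beta_u}{\alpha_u}S .$$

**Result 7** (their Results 8, 9, 12 and 13)**.** *Let $Y$ be binary. Assume (1) with $D=Y$, $\alpha_u+\alpha_{uy}\ne0$, and*

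$$\begin{aligned}
\operatorname{logit}\Pr(Y=1\mid A,Z,U)&=\beta_0+\beta_aA+\beta_uU,\\
g(E[W\mid A,Z,Y,U])&=\alpha_0+\alpha_yY+(\alpha_u+\alpha_{uy}Y)U.
\end{aligned}$$

*Let $S=g(E[W\mid A,Z,Y=1])$. Then, for a constant $\beta_0^*$,*

$$\operatorname{logit}\Pr(Y=1\mid A,Z)=\beta_0^*+\beta_aA+\frac{\beta_u}{\alpha_u+\alpha_{uy}}S .$$

**Result 8** (their Results 10, 11, 14 and 15)**.** *Let $W$ be binary. Assume (1) with $D=W$, $\alpha_u\ne0$, and*

$$\begin{aligned}
g(E[Y\mid A,Z,W,U])&=\beta_0+\beta_aA+\beta_wW+(\beta_u+\beta_{uw}W)U,\\
\operatorname{logit}\Pr(W=1\mid A,Z,U)&=\alpha_0+\alpha_uU.
\end{aligned}$$

*Let $S=\operatorname{logit}\Pr(W=1\mid A,Z)$. Then, for constants $\beta_0^*$ and $\beta_w^*$,*

$$g(E[Y\mid A,Z,W])=\beta_0^*+\beta_aA+\frac{\beta_u}{\alpha_u}S+\beta_w^*W+\frac{\beta_{uw}}{\alpha_u}SW .$$

The versions without interaction are the cases $\alpha_{uy}=0$ and $\beta_{uw}=0$.

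**Proof of Results 2 and 6–8.** In each case $\epsilon\perp\!\!\!\perp(A,Z)\mid D$, by (1) if $D\equiv0$ and by Lemma 1(b) otherwise. The calculation that Liu et al. use for two log links therefore applies within each cell. Every mean model above has the form $g(E[R\mid A,Z,D,U])=h(A,D)+\lambda_DU$, where $R$ is $Y$ or $W$. Writing $U=m+\epsilon$ and averaging over $\epsilon$ gives

$$g(E[R\mid A,Z,D])=h(A,D)+\lambda_Dm+c_D, \tag{16}$$

where $c_d=E[\lambda_d\epsilon\mid D=d]$ for the identity link and $c_d=\log E[e^{\lambda_d\epsilon}\mid D=d]$ for the log link. These constants are finite because the mean of $R$ is finite.

For Results 2 and 6, apply (16) to both responses. The added constant is $0$ for an identity link, and is $\kappa(\beta_u)$ or $\kappa(\alpha_u)$ for a log link. Eliminate $m$ as in Result 1.

For Result 7, Lemma 1(a) gives $\operatorname{logit}\Pr(Y=1\mid A,Z)=\beta_0+\kappa(\beta_u)+\beta_aA+\beta_um$. Equation (16) gives $S=\alpha_0+\alpha_y+c_1+(\alpha_u+\alpha_{uy})m$. Eliminate $m$.

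For Result 8, Lemma 1(a) gives $S=\alpha_0+\kappa(\alpha_u)+\alpha_um$. Equation (16) gives

$$g(E[Y\mid A,Z,W])=\beta_0+c_0+\beta_aA+(\beta_w+c_1-c_0)W+(\beta_u+\beta_{uw}W)m .$$

Eliminate $m$. ∎

For a log link, (12) gives $c_d=\kappa(\lambda_d+\theta_d)-\kappa(\theta_d)$, with $\theta_0=0$. The finiteness of the observed mean, assumed in Section 2.1, is therefore implied by the moment-generating function assumption of Liu et al.
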